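\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\inner}[1]{\left\langle #1 \right\rangle}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\pmo}{\{\pm 1\}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pre}{prec}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\AP}{AP}
\DeclareMathOperator{\mAP}{mAP}

\title{The Power of Asymmetry in Approximate Binary Hashing:\\ An Exponential Gap in Average Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asymmetric binary hashes can be exponentially shorter than symmetric ones when a similarity must be represented exactly. We show that the gap survives approximation. An explicit similarity on $4^d$ objects has an exact asymmetric code of $3d$ bits, while every symmetric code of $k$ bits has average precision $O(\log(2k)/d)$, measured by varying one threshold common to all pairs. The same bound holds for symmetric real embeddings of dimension $k$, scored by inner product or Euclidean distance. Sparsity is necessary: if a fraction $\mu$ of the pairs are similar, a factor $O(1/(\epsilon\mu))$ more bits than an exact asymmetric code buys a symmetric code with precision and recall $1-\epsilon$. When each query is ranked separately, the barrier on our example lies exactly at mean average precision $1/2$.
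\end{abstract}

\section{Introduction}

A binary hash predicts whether two objects are similar by thresholding the Hamming distance between their codewords. Neyshabur, Yadollahpour, Makarychev, Salakhutdinov and Srebro \cite{NYMSS} proposed encoding the two objects by different maps, even when the similarity is symmetric. They gave two kinds of evidence. The first is a similarity on $2^r$ points that has an asymmetric code of $2r$ bits and no symmetric code of fewer than $2^r/2$ bits. The second is a series of experiments in which asymmetric codes reach a given \emph{average precision} with fewer bits.

The theorem does not explain the experiments, since it requires every pair to be classified correctly. In fact, we will see that its example has a symmetric code of $O(r/\epsilon)$ bits with precision and recall $1-\epsilon$. This leaves open whether the exponential power of asymmetry is only an effect of insisting on exactness.

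The later separations we know of do not settle this question. Neyshabur, Makarychev and Srebro \cite{NMS} separate symmetric from asymmetric locality sensitive hashing, where every off-diagonal similarity must be matched in expectation. Bhattacharjee and Dasgupta \cite{BD} separate exact Euclidean embeddings with one map from those with two. Both use the complete bipartite graph, as does \cite{NYMSS}, and this graph has long been known to need linear dimension for an exact Euclidean representation \cite{Maehara,BL,DKL}. Sun et al.\ \cite{Sun} compare shared and separate linear projections in Frobenius error. Other recent work on the limits of retrieval \cite{Weller,BBKP} concerns embeddings that already use two maps.

In this paper we prove an exponential separation in average precision itself. The example is a tensor power of the four-point instance of \cite{NYMSS}. It has an exact asymmetric code of $3d$ bits, but a symmetric code needs $2^{\Omega(\alpha d)}$ bits to reach any fixed average precision $\alpha>0$, however small (Theorem~\ref{thm:main}). Real coordinates of unlimited precision do not help. The proof rests on a geometric statement that may be useful elsewhere: if a constant fraction of the pairs between two packings are close, then one of the packings has size polynomial in the dimension (Theorem~\ref{thm:pack}).

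We also show how far such a separation can go. At fixed precision and recall, the largest possible gain from asymmetry is polynomial in the inverse density of similar pairs (Section~\ref{sec:dense}). If each query may use its own threshold, short symmetric codes approach mean average precision $1/2$, and on our example exponential length is needed to exceed $1/2$ by a constant (Section~\ref{sec:query}). All results concern a fixed set of objects and arbitrary code maps. We make no attempt to optimize constants.

\section{Average Precision and the Power of Asymmetry}\label{sec:main}

Throughout, $\cX$ is a set of $n\ge2$ objects, and a similarity is a symmetric function $S:\cX\times\cX\to\pmo$ with $S(x,x)=1$. Let $E$ be the set of ordered pairs with $S(x,y)=1$, and call $\mu=|E|/n^2$ the \emph{density} of $S$. As in \cite{NYMSS}, $k_a(S)$ is the least $k\ge1$ for which there are $u_x,v_x\in\pmo^k$ and $\theta\in\R$ with
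\begin{equation}\label{eq:ka}
S(x,y)\big(\inner{u_x,v_y}-\theta\big)>0\qquad\text{for all }x,y\in\cX .
\end{equation}

A \emph{symmetric embedding of dimension $k$} is a single map $f:\cX\to\R^k$ together with one of the two scores
\[
\sigma(x,y)=\inner{f(x),f(y)}\qquad\text{or}\qquad \sigma(x,y)=-\tfrac12\norm{f(x)-f(y)}^2 .
\]
This covers cosine similarity, by normalizing $f$. It also covers symmetric binary codes, where $f(x)\in\pmo^k$ and both scores rank pairs by Hamming distance. A set $R$ of retrieved pairs has precision $\pre(R)=|R\cap E|/|R|$ and recall $\rec(R)=|R\cap E|/|E|$. Varying the threshold gives the average precision
\[
\AP=\frac1{|E|}\sum_{(x,y)\in E}\pre\big(\{(x',y'):\sigma(x',y')\ge\sigma(x,y)\}\big).
\]
Logarithms are natural.

Can a short symmetric code always achieve some constant average precision when a short asymmetric code is exact? Consider $\cX=\Z_4^d$ with
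\[
S_d(x,y)=1\quad\Longleftrightarrow\quad x_i-y_i\ne2\ \text{ for every } i .
\]
Each object has $3^d$ neighbors, so $|E|=12^d$ and $\mu=(3/4)^d$. The matrix $S_1$ is the example of \cite{NYMSS} on four points, with parts $\{0,2\}$ and $\{1,3\}$.

If we place $\Z_4$ in cyclic order at the points $(\pm1,0),(0,\pm1)$, then $S_d$ is the relation ``$\ell_\infty$ distance at most $1$'' in $\R^{2d}$. Like the example of \cite{NYMSS}, it is also a Euclidean neighborhood relation in dimension $n$. Indeed, $\frac12I+\frac1{2n}(S_d-I)$ is diagonally dominant, and it is the Gram matrix of points with squared distances $1-S_d(x,y)/n$ for $x\ne y$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that for every $d\ge1$ we have $k_a(S_d)\le3d$, while every symmetric embedding of dimension $k\ge1$ satisfies the following for $S_d$.
\begin{enumerate}
\item[(i)] Each nonempty set $R=\{\sigma>\theta\}$ has $\pre(R)\le e^{-d/20}$ or $\rec(R)\le C\log(2k)/d$.
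\item[(ii)] $\AP\le C\log(2k)/d$.
\end{enumerate}
\end{theorem}

To state the geometric ingredient, call a finite family of vectors in $\R^k$ a \emph{packing} if any two distinct members have inner product less than $1$. Families are indexed, so distinct members may be equal as vectors. For two packings $A,B$, an \emph{edge} is a pair $(a,b)\in A\times B$ with $\inner{a,b}>1$, and the \emph{edge density} is the number of edges divided by $|A||B|$.

\begin{theorem}\label{thm:pack}
There is an absolute constant $C_0$ such that two nonempty packings $A,B$ in $\R^k$ with edge density at least $r>0$ satisfy
\[
\min(|A|,|B|)<(2k)^{C_0/r}.
\]
\end{theorem}

We prove Theorem~\ref{thm:pack} in Section~\ref{sec:pack}. To apply it, we write the uniform distribution on $E$ as a mixture of product distributions. The mixture is chosen so that a pair drawn from the \emph{same} side is spread over exponentially more than $|E|$ possibilities. An embedding with reasonable precision can almost never retrieve such a pair, and so each side gives a large packing. We allow query-dependent thresholds, which we will need in Section~\ref{sec:query}.

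\begin{lemma}\label{lem:mutual}
Take a symmetric embedding of $\Z_4^d$ of dimension $k$ and real thresholds $t_x$. Let $R=\{(x,y):\sigma(x,y)>t_x\}$, and let $R^\top$ be its transpose. If $|R|\le e^{d/20}|E|$, then
\[
\rec(R\cap R^\top)\le C_1\log(2k)/d
\]
for an absolute constant $C_1$.
\end{lemma}

\begin{proof}
Raise the thresholds slightly, without changing $R$, so that no score equals a threshold. Append one coordinate to $f(x)$, equal to $\lambda$ for the inner product score and to $(\lambda^2-\norm{f(x)}^2)^{1/2}$ for the distance score. The resulting vectors $\tilde f(x)\in\R^{k+1}$ have inner products $\lambda^2+\sigma(x,y)+o(1)$ as $\lambda\to\infty$. So for large $\lambda$ the numbers $\theta_x=\lambda^2+t_x$ are positive, and $\langle\tilde f(x),\tilde f(y)\rangle$ is greater than $\theta_x$ if $(x,y)\in R$ and less than $\theta_x$ otherwise. Put $a_x=\tilde f(x)/\sqrt{\theta_x}$. A geometric mean lies between the minimum and the maximum, so
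\begin{equation}\label{eq:both}
(x,y)\in R\cap R^\top\ \Rightarrow\ \inner{a_x,a_y}>1,\qquad
(x,y)\notin R\cup R^\top\ \Rightarrow\ \inner{a_x,a_y}<1 .
\end{equation}

Independently for each coordinate $i$, pick $z\in\Z_4$ uniformly and set
\[
(I_i,J_i)=\begin{cases}
(\{z,z+1\},\{z,z+1\})&\text{with probability }2/3,\\
(\{z,z+2\},\{z+1,z+3\})&\text{with probability }1/3 .
\end{cases}
\]
Let $m=\lceil e^{d/800}\rceil$. Given these sets, draw $X_1,\dots,X_m$ uniformly from $\prod_iI_i$ and $Y_1,\dots,Y_m$ uniformly from $\prod_iJ_i$, all independently. The construction is translation invariant and its coordinates are independent. In each coordinate the differences have the following distributions:
\[
\begin{array}{c|cccc}
\text{difference}&0&1&2&3\\\hline
X_1-Y_1&1/3&1/3&0&1/3\\
X_1-X_2\ \text{ or }\ Y_1-Y_2&1/2&1/6&1/6&1/6
\end{array}
\]
Thus $(X_1,Y_1)$ is uniform on $E$. On the other hand, if $x$ and $x'$ agree in $j$ coordinates, then
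\[
\Pr[(X_1,X_2)=(x,x')]=4^{-d}\,2^{-j}\,6^{-(d-j)}=2^{-d}3^j/|E| .
\]
The number of agreements between $X_1$ and $X_2$ is binomial with mean $d/2$. By Hoeffding's inequality it exceeds $0.55d$ with probability at most $e^{-d/200}$. Since $3^{0.55}/2<e^{-0.08}$,
\[
\Pr[(X_1,X_2)\in R]\le e^{-d/200}+e^{-0.08d}\,|R|/|E|\le2e^{-d/200},
\]
and the same holds for $(Y_1,Y_2)$.

By \eqref{eq:both} and a union bound, the families $(a_{X_i})_{i\le m}$ and $(a_{Y_i})_{i\le m}$ are both packings except with probability at most $4m^2e^{-d/200}\le16e^{-d/400}$. When they are, Theorem~\ref{thm:pack} bounds their edge density by $C_0\log(2k+2)/\log m$. Each pair $(X_i,Y_j)$ lies in $R\cap R^\top$ with probability $\rec(R\cap R^\top)$, and then it gives an edge. Taking expectations,
\[
\rec(R\cap R^\top)\le\frac{800\,C_0\log(2k+2)}{d}+16e^{-d/400}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
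Let $e_0,\dots,e_3$ be the four vectors in $\pmo^3$ whose coordinates have product $1$. Any two of them have inner product $-1$. Set $u_x=(e_{x_i})_{i\le d}$ and $v_y=(-e_{y_i+2})_{i\le d}$. Then
\[
\inner{u_x,v_y}=d-4\,|\{i:x_i-y_i=2\}|,
\]
so \eqref{eq:ka} holds with $\theta=d-2$.

For (i), note that $R=R^\top$. If $|R|>e^{d/20}|E|$, the precision is at most $e^{-d/20}$. Otherwise Lemma~\ref{lem:mutual} bounds the recall.

For (ii), let $R$ be the largest set of the form $\{\sigma>\theta\}$ with $|R|\le e^{d/20}|E|$, possibly empty. In the sum defining $\AP$, a pair in $R$ contributes at most $1$, and any other pair contributes at most $e^{-d/20}$. Hence $\AP\le\rec(R)+e^{-d/20}$, and Lemma~\ref{lem:mutual} applies.
\end{proof}

\section{Close Pairs Between Two Packings}\label{sec:pack}

For edge density $1$, Theorem~\ref{thm:pack} is a weak form of the known bounds for complete bipartite graphs. Those bounds say little at lower densities, because a dense bipartite graph need not contain a complete one with both sides of more than logarithmic size. Covering arguments, as used for the related inequalities of Alon and Yuster \cite{AY}, lose a factor exponential in $k$.

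We instead increase the edge density step by step. Entrywise powers of Gram matrices show that almost all edges are explained by $O(1/r)$ directions. After a suitable centering, these directions confine the edges to at most $90\%$ of $A\times B$. Entrywise powers and density increments are also combined by Jin, Milojevi\'c, Tomon and Zhang \cite{JMTZ}, for graphs whose least eigenvalue is small in absolute value. Here we know only on which side of a threshold each entry lies, and we have no bound on the norms.

Below, expectations over a family refer to uniformly random members, drawn independently, and $\Sigma_A=\EE_{a\in A}\,aa^\top$. The first two parts of the next lemma are standard facts about spherical codes \cite{Rankin,DGS}.

\begin{lemma}\label{lem:basic}
Let $A$ be a packing in $\R^k$.
\begin{enumerate}
\item[(a)] If $\norm v\le1$, at most $k$ members satisfy $\inner{a,v}\ge1$.
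\item[(b)] At most $4k$ members satisfy $\norm a^2>2k$.
\item[(c)] If all members satisfy $\norm a^2\le2k$, and $|A|\ge(2k)^{2p+1}$ for an integer $p\ge2$, then $\EE\inner{a,a'}^{2p}\le4$ and $\EE\inner{a,a'}^2\le2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may assume $\norm v=1$. The projections of these members onto $v^\perp$ have pairwise negative inner products, and $\R^{k-1}$ contains at most $k$ such vectors.

(b) Normalize these members, say $m$ in number, and let $(t_{ij})$ be the resulting Gram matrix. For $i\ne j$ we have $-1\le t_{ij}<1/(2k)$. Also $\sum t_{ij}\ge0$, and $\sum t_{ij}^2\ge m^2/k$ because the rank is at most $k$. Therefore
\[
2m\ \ge\ \sum_{i,j}(t_{ij}+1)\Big(t_{ij}-\frac1{2k}\Big)\ \ge\ \frac{m^2}k-\frac{m^2}{2k},
\]
which gives $m\le4k$.

(c) Let $Z=\inner{a,a'}$. Since $\EE Z^{2p+1}=\norm{\EE a^{\otimes(2p+1)}}^2\ge0$,
\[
\EE|Z|^{2p+1}\le2\,\EE\max(Z,0)^{2p+1}\le2\Big(1+\frac{(2k)^{2p+1}}{|A|}\Big)\le4 .
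\]
Both claims follow from Jensen's inequality, using $4^{2/5}<2$.
\end{proof}

Translations do not preserve the relation $\inner{a,b}>1$, but Lorentz transformations do. We use them to center one packing, by the fixed point argument of Hersch \cite{Hersch} (see also \cite{ST}).

\begin{lemma}\label{lem:center}
Let $A,B$ be packings in $\R^k$ with $|A|\ge4k^2$. We can delete at most $5k$ members from each, and move the rest within $\R^k$, so that both families remain packings, the edges between surviving members are unchanged, all squared norms are at most $2k$, and the surviving members of $A$ have a sum of norm at most $8k^2$.
\end{lemma}

\begin{proof}
For $\norm v\le1$ put $s=(1-\norm v^2)^{1/2}$ and
\[
\ell_v(a)=1-\inner{a,v},\qquad n_v(a)=sa+\Big(\frac{\inner{a,v}}{1+s}-1\Big)v .
\]
Expanding gives
\[
\ell_v(a)\ell_v(b)-\inner{n_v(a),n_v(b)}=s^2\big(1-\inner{a,b}\big).
\]
So for $\norm v<1$, the map $T_v=n_v/\ell_v$ preserves the sign of $1-\inner{a,b}$ on the half-space $\ell_v>0$.

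Choose $\eta\in(0,1)$ so that $A/(1-\eta)$ is still a packing. By Lemma~\ref{lem:basic}(a), for each $v$ in the closed unit ball at most $k$ members of $A$ have $\ell_v(a)\le\eta$. On this ball define the continuous function
\[
F(v)=\sum_{a\in A}\frac{n_v(a)}{\max\{\ell_v(a),\ \norm{n_v(a)}/\sqrt{2k},\ \eta\}} .
\]
Every term has norm at most $\sqrt{2k}$. If $\norm v=1$, then $n_v(a)=-\ell_v(a)v$, so all but at most $k$ terms equal $-v$, and
\[
\inner{F(v),v}\le-(|A|-k)+k\sqrt{2k}<0 .
\]
It follows that $F$ has a zero in the open ball. Otherwise Brouwer's theorem would give a fixed point of $F/\norm F$, that is, a unit vector with $\inner{F(v),v}>0$.

Fix such a zero $v$. Delete the members of $A$ with $\ell_v\le\eta$ and those of $B$ with $\ell_v\le0$. Apply $T_v$, and then delete all members of squared norm greater than $2k$. By Lemma~\ref{lem:basic}(a,b), each family loses at most $5k$ members. The term of $F(v)$ belonging to a surviving $a$ is exactly $T_v(a)$. As $F(v)=0$, these terms have a sum of norm at most $5k\sqrt{2k}\le8k^2$.
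\end{proof}

The next lemma is a version, for non-isotropic vectors, of the moment inequalities of Welch and Sidelnikov \cite{Welch,Sid}. It says that a bounded high moment leaves little variance in any flat part of the spectrum.

\begin{lemma}\label{lem:welch}
Let $p\ge15$ be an integer and let $A$ be a finite family with $\EE\inner{a,a'}^{2p}\le4$. If $Q$ is positive semidefinite with largest eigenvalue at most $2/p$, then
\[
\big(\tr\Sigma_AQ\big)^2\le\frac3p\Big(\tr Q^2+\frac8p\Big).
\]
\end{lemma}

\begin{proof}
Let $g,g'$ be independent centered Gaussian vectors with covariance $Q$, and let $\kappa=(2p-1)!!\ge(p/e)^p$. By Jensen's inequality,
\[
\EE\inner{a,g}^{2p}=\kappa\,\EE(a^\top Qa)^p\ge\kappa(\tr\Sigma_AQ)^p .
\]
Cauchy--Schwarz for the tensors $\EE a^{\otimes2p}$ and $\EE g^{\otimes2p}$ gives
\[
\big(\EE\inner{a,g}^{2p}\big)^2\le\EE\inner{a,a'}^{2p}\ \EE\inner{g,g'}^{2p}\le4\kappa\,\EE W^p,\qquad W=g^\top Qg .
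\]
Write $W=\sum_iq_i^2z_i^2$, where the $q_i$ are the eigenvalues of $Q$ and the $z_i$ are independent standard Gaussians. For $1\le j<p$, Gaussian integration by parts gives
\[
\EE W^{j+1}=\tr Q^2\ \EE W^j+2j\,\EE\Big[W^{j-1}\sum_iq_i^4z_i^2\Big]\le\Big(\tr Q^2+\frac8p\Big)\EE W^j .
\]
Since $\EE W=\tr Q^2$, we get $\EE W^p\le(\tr Q^2+8/p)^p$. Combine the three estimates and take $p$th roots, using $(4/\kappa)^{1/p}\le4^{1/p}e/p\le3/p$.
\end{proof}

We can now carry out one density increment.

\begin{lemma}\label{lem:inc}
Let $0<r\le1$ and $p=\lceil10^5/r\rceil$. Suppose two packings in $\R^k$ have edge density at least $r$ and sizes at least $m\ge(2k)^{10p}$. Then there are two packings in $\R^k$ with edge density at least $1.1r$ and sizes at least $2^{-5p}m$.
\end{lemma}

\begin{proof}
Put $\delta=r/1000$, so that $\delta\ge100/p$. Since $m\ge k^2\,2^{10p}$,
\begin{equation}\label{eq:small}
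16k^2\,21^p/m\le\delta .
\end{equation}
Apply Lemma~\ref{lem:center} and call the resulting packings $A,B$. They have sizes at least $m/2$, squared norms at most $2k$, and edge density at least $r-10k/m\ge r-\delta$. Moreover $\norm{\EE a}\le16k^2/m\le\delta$, and Lemma~\ref{lem:basic}(c) applies to both.

\emph{The leading directions.} Let $\Pi$ be the orthogonal projection onto the top $p$ eigenvectors of $\Sigma_B$, with $\Pi=I$ if $k\le p$. Let $N$ be a $\frac1{10}$-net of the unit ball of the range of $\Pi$, contained in that ball, with $|N|\le21^p$. Call $b\in B$ \emph{long} if $\norm{\Pi b}\ge10/9$. A long $b$ has $\inner{b,c}\ge1$ for a point $c\in N$ nearest to $\Pi b/\norm{\Pi b}$. By Lemma~\ref{lem:basic}(a) and \eqref{eq:small}, the fraction of long members is at most $2k\,21^p/m\le\delta/(8k)$. Hence
\[
\tr\Pi\Sigma_B=\EE\norm{\Pi b}^2\le(10/9)^2+\delta/4<2 .
\]
So the largest eigenvalue of $Q=(I-\Pi)\Sigma_B(I-\Pi)$ is at most $2/p$.

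\emph{The remaining directions.} We have $\tr\Sigma_BQ=\tr Q^2$. Lemma~\ref{lem:welch} applied to $B$ shows that $t=p\tr Q^2$ satisfies $t^2\le3(t+8)$, so $t<7$. Applying the lemma to $A$ now gives
\[
\EE\inner{a,(I-\Pi)b}^2=\tr\Sigma_AQ\le\sqrt{45}/p<7/p .
\]
By Markov's inequality, $\inner{a,(I-\Pi)b}\ge1/4$ for at most a $112/p\le2\delta$ fraction of the pairs.

\emph{Locating the edges.} For each $b$ that is not long, choose $c(b)\in N$ with $\norm{\Pi b-c(b)}\le\frac19+\frac1{10}<\frac14$. By Lemma~\ref{lem:basic}(a), at most $k\le\delta|A|$ members $a$ have $\inner{a,\Pi b-c(b)}\ge1/4$. Consider the decomposition
\[
\inner{a,b}=\inner{a,c(b)}+\inner{a,\Pi b-c(b)}+\inner{a,(I-\Pi)b}.
\]
Outside a $4\delta$ fraction of all pairs, $b$ is not long and the last two terms are each less than $1/4$. Every edge outside this exceptional set therefore lies in one of the disjoint rectangles $A_c\times B_c$, $c\in N$, where
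\[
A_c=\{a:\inner{a,c}>1/2\},\qquad B_c=\{b\text{ not long}:c(b)=c\}.
\]

\emph{The increment.} For $c\in N$, the variable $Z=\inner{a,c}$ satisfies $\EE Z\le\delta$ and
\[
\EE Z^2\le\norm{\Sigma_A}_F=\big(\EE\inner{a,a'}^2\big)^{1/2}<3/2 .
\]
Hence
\[
\frac{|A_c|}{|A|}\le\frac{\EE(Z+3)^2}{3.5^2}\le\frac{1.5+6\delta+9}{12.25}<0.9 .
\]
In the uniform measure on $A\times B$, the rectangles thus have total measure at most $0.9$ and contain edges of measure at least $r-5\delta$. Discard the rectangles of measure less than $\delta\,21^{-p}$, which loses at most $\delta$ more. One of the remaining rectangles has edge density at least $(r-6\delta)/0.9>1.1r$. Both of its sides have size at least $\delta\,21^{-p}m/2\ge2^{-5p}m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pack}]
Take $C_0=2\cdot10^7$, and suppose two packings have edge density at least $r$ and sizes at least $(2k)^{C_0/r}$. Then $r\le1$, so $p=\lceil10^5/r\rceil\le2\cdot10^5/r$ and Lemma~\ref{lem:inc} applies. The new packings have edge density at least $1.1r$ and sizes at least
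\[
(2k)^{C_0/r-5p}\ge(2k)^{C_0/(1.1r)} .
\]
They satisfy our assumption with $1.1r$ in place of $r$. Repeating the step eventually gives an edge density greater than $1$, a contradiction.
\end{proof}

The exponent in Theorem~\ref{thm:pack} must grow as $r\to0$, as a Reed--Solomon construction in the manner of Karthik and Manurangsi \cite{KM} shows. Let $A$ consist of the polynomials over $\mathbb F_q$ of degree less than $j$, and $B$ of the monic polynomials of degree $j$. Represent each by the indicator vector of its graph in $\R^{q^2}$, divided by $\sqrt{j-1/2}$. These are packings of size $k^{j/2}$ in dimension $k=q^2$, and their edge density $\binom qj/q^j$ tends to $1/j!$ as $q\to\infty$.

\section{Dense Similarities: The Limits of Asymmetry}\label{sec:dense}

The similarity $S_d$ is exponentially sparse. We now show that it has to be. The construction is a blockwise version of the diagonal shift used in \cite{NMS}: we color the objects, and give up on pairs of the same color.

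\begin{theorem}\label{thm:dense}
Let $S$ be a similarity of density $\mu$, and let $0<\epsilon<1$. There is a symmetric binary code of length at most $6k_a(S)/\epsilon$ that, at a suitable threshold, misclassifies at most $\epsilon n^2$ ordered pairs. Consequently, precision and recall at least $1-\epsilon$ are attained with at most $6k_a(S)/(\epsilon\mu)$ bits.
\end{theorem}

\begin{proof}
Take a code as in \eqref{eq:ka} with $k=k_a(S)$. We may assume that $\theta$ is a half-integer with $-k-\frac12\le\theta\le k-\frac12$. Put $w_x^\pm=(u_x\pm v_x)/2$ and
\[
D(x,y)=\inner{w_x^+,w_y^+}-\inner{w_x^-,w_y^-}=\tfrac12\big(\inner{u_x,v_y}+\inner{u_y,v_x}\big).
\]
Since $S$ is symmetric,
\begin{equation}\label{eq:D}
S(x,y)\big(D(x,y)-\theta\big)\ge1/2 .
\end{equation}
Let $m$ be a power of two with $1/\epsilon\le m<2/\epsilon$. Deleting the constant column of a Sylvester Hadamard matrix gives $h_1,\dots,h_m\in\pmo^{m-1}$ with pairwise inner products $-1$. Give each object an independent uniform color $c(x)\in\{1,\dots,m\}$.

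Fix a coordinate in which an object of color $c$ has bits $u,v$, and let $z=uv$. Replace this coordinate by the $3m$ bits
\[
\big(\max(u,v),\ \ \min(u,v),\ \ \max(u,-v)\,h_c,\ \ \min(u,-v)\,h_c,\ \ b\big),
\]
where $b\in\pmo^m$ has entry $z$ in position $c$ and $+1$ elsewhere. With $w^\pm=(u\pm v)/2$, the four scalars are $w^+\pm|w^-|$ and $w^-\pm|w^+|$, and $|w^\pm|=(1\pm z)/2$. Take a second object of a different color, and mark its quantities by bars. The first four parts contribute
\[
2\big(w^+\bar w^++|w^-||\bar w^-|\big)-2\big(w^-\bar w^-+|w^+||\bar w^+|\big)=2\big(w^+\bar w^+-w^-\bar w^-\big)-z-\bar z
\]
to the inner product, and the last part contributes $m-2+z+\bar z$. Summing over coordinates, the new codewords of objects with different colors have inner product $2D(x,y)+k(m-2)$.

By \eqref{eq:D}, the threshold $2\theta+k(m-2)$ classifies all these pairs correctly. It is less than the code length $3mk$, so it also classifies the pairs $(x,x)$ correctly. Any other pair shares a color with probability $1/m\le\epsilon$, so some coloring makes at most $\epsilon n^2$ errors.

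For the last claim, replace $\epsilon$ by $\epsilon\mu$. There are then at most $\epsilon|E|$ errors, which forces both precision and recall to be at least $1-\epsilon$.
\end{proof}

The example of \cite{NYMSS} has $\mu\ge1/2$, so $O(r/\epsilon)$ symmetric bits give precision and recall $1-\epsilon$ on it. More generally, fix $0<\alpha<1$, and compare $k_a(S)$ with the length of the shortest symmetric code whose precision and recall are both at least $\alpha$. By Theorem~\ref{thm:dense}, the symmetric code is longer by a factor of at most $6/((1-\alpha)\mu)$. By Theorem~\ref{thm:main}(i), for $S_d$ with $d$ large enough in terms of $\alpha$, the factor is at least $\mu^{-c\alpha}$, where $c>0$ is absolute. In this sense the worst-case gain from asymmetry is polynomial in $1/\mu$.

\section{Ranking Each Query Separately}\label{sec:query}

So far one threshold has served all pairs, as in the experiments of \cite{NYMSS}. Another common protocol ranks the objects separately for each query. Let $N(x)=\{y:(x,y)\in E\}$ and $L(x,y)=\{z:\sigma(x,z)\ge\sigma(x,y)\}$. The \emph{mean average precision} is
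\[
\mAP=\frac1n\sum_{x\in\cX}\frac1{|N(x)|}\sum_{y\in N(x)}\frac{|L(x,y)\cap N(x)|}{|L(x,y)|}.
\]
An exact asymmetric code scores $1$ in this measure as well. Symmetric codes now have more freedom, because a similar pair can be retrieved by one of its endpoints and missed by the other. Up to a vanishing term, this is all that they gain on $S_d$.

\begin{theorem}\label{thm:query}
\leavevmode
\begin{enumerate}
\item[(i)] For $S_d$, every symmetric embedding of dimension $k$ has $\mAP\le\frac12+C\log(2k)/d$, where $C$ is an absolute constant.
\item[(ii)] For every similarity $S$ and $0<\epsilon<1/2$, some symmetric binary code of length $O(k_a(S)^2\epsilon^{-4}\log n)$ has $\mAP\ge\frac12-\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For each $x$, choose $t_x$ so that $\{y:\sigma(x,y)>t_x\}$ is as large as possible subject to having at most $e^{d/20}3^d$ elements. Let $R$ be the resulting set of pairs, so that $|R|\le e^{d/20}|E|$. All neighborhoods have size $3^d$, so the argument for Theorem~\ref{thm:main}(ii) gives $\mAP\le\rec(R)+e^{-d/20}$. Since $E$ is symmetric,
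\[
2\rec(R)=\rec(R)+\rec(R^\top)\le1+\rec(R\cap R^\top).
\]
Now apply Lemma~\ref{lem:mutual}.

(ii) Keep $k,\theta,w^\pm,D,m,h_c$ and the random colors from the proof of Theorem~\ref{thm:dense}, and put $K=3mk$. The inverse of the positive definite matrix $(\min(c,c'))_{c,c'\le m}$ is tridiagonal with absolute row sums at most $4$. That matrix therefore has all eigenvalues at least $1/4$, and there are vectors $g_1,\dots,g_m$ with
\[
\inner{g_c,g_{c'}}=K\big(4\min(c,c')-\mathbf 1_{c=c'}\big).
\]
Let $\xi_x=(w_x^+,\ w_x^-\otimes h_{c(x)},\ g_{c(x)})$, which has squared norm at most $12m^2k$. Add a private coordinate for each object so that all squared norms equal $\Lambda=13m^2k$. With $\theta_x=4Kc(x)+\theta$, we have three cases:
\begin{itemize}
\item If $c(y)>c(x)$, then $\inner{\xi_x,\xi_y}-\theta_x=D(x,y)-\theta$. By \eqref{eq:D}, this has sign $S(x,y)$ and absolute value at least $1/2$.
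\item If $c(y)\le c(x)$ and $y\ne x$, then $\inner{\xi_x,\xi_y}\le mk+4Kc(x)-K\le\theta_x-1/2$.
\item If $y=x$, then $\inner{\xi_x,\xi_y}=\Lambda\ge\theta_x+1/2$.
\end{itemize}
Let $P(x)$ consist of $x$ and its neighbors of larger color. The members of $P(x)$ have inner product with $\xi_x$ larger by at least $1$ than that of any other object. Their angles to $\xi_x$ are therefore smaller by at least $1/\Lambda$.

A random hyperplane separates two vectors with probability equal to their angle divided by $\pi$ \cite{Charikar}. By Hoeffding's inequality and a union bound, some choice of $O(\Lambda^2\log n)$ hyperplanes gives a binary code that, for every $x$, ranks $P(x)$ strictly ahead of all other objects. The query $x$ then has average precision at least $|P(x)|/|N(x)|$. Over the random colors this ratio has expectation at least $(1-1/m)/2\ge\frac12-\epsilon$, so some coloring gives the claim.
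\end{proof}

For $S_d$ and fixed $\epsilon$, mean average precision $\frac12-\epsilon$ thus costs $O(d^3/\epsilon^4)$ symmetric bits, while $\frac12+\epsilon$ costs $2^{\Omega(\epsilon d)}$.

\section{Summary}

The exponential advantage of asymmetric hashing does not depend on exact representation. On an explicit sparse similarity, $3d$ asymmetric bits make no errors, while every symmetric embedding of dimension $2^{o(d)}$ has average precision tending to zero. Two matching constructions mark the limits of this result. Similarities of constant density allow only a constant factor gain at fixed precision and recall below $1$, and ranking each query separately lets short symmetric codes approach mean average precision $1/2$.

We have not determined how fast the average precision must decay. The exponent in Theorem~\ref{thm:pack} is $O(1/r)$, whereas the Reed--Solomon example only requires it to be of order $\log(1/r)/\log\log(1/r)$. An exponent polylogarithmic in $1/r$ would show that symmetric codes of polynomial length have average precision $\exp(-d^{\Omega(1)})$ on $S_d$.

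\end{document}
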